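# A necessary and sufficient leverage condition for oracle variance estimation in high-dimensional heteroscedastic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian regression with an $s$-sparse linear mean and a sparse log-linear variance. Sharpnack and Kolar (2014) gave sufficient conditions for estimating the variance parameter as well as if the mean were known. We find the exact condition. Suppose that the largest leverage of the active variance covariates is $o(1/\log n)$. The oracle property is then attainable for every mean design if no set of $(s\log p)^2$ observations has non-vanishing joint leverage. For $p\ge n^{1+c}$ this condition is also necessary. Nothing is assumed about the mean design or about the sizes of the variances. Under an identifiability condition we also recover the variance support. The proof reduces the unknown mean to about $s\log p$ outliers. The estimator is explicit, but uses exhaustive search.

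## 1 Introduction

Noise variances have to be learned from residuals, and each residual contains part of the error made in fitting the mean. We ask when this error is asymptotically harmless in high dimensions. The model is

$$
y_i=x_i^\top\beta^\star+\sigma_i\epsilon_i,\qquad \gamma_i:=\log\sigma_i^2=z_i^\top\theta^\star,\qquad i=1,\dots,n. \tag{1}
$$

The $\epsilon_i$ are independent standard normal variables. The designs $X,Z\in\mathbb R^{n\times p}$ are deterministic and may coincide, and $p\ge n$. We know a bound $s\ge1$ on $\|\beta^\star\|_0$. The support $T$ of $\theta^\star$ has size $t\ge1$, and $Z_T$ has full column rank.

The main theorem of Sharpnack and Kolar (2014) concerns their procedure HIPPO, with $Z=X$. It states that a penalized pseudo-likelihood has a local minimizer that behaves like the maximum likelihood estimator with $\beta^\star$ and $T$ known. Together with the corollary that supplies its initial mean estimate, it assumes that:

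- $s,t\le n^{1/2-c}$;
- $\log p$, $\max_i\sigma_i$ and $\max_i\sigma_i^{-1}$ are subpolynomial in $n$;
- the design satisfies moment, incoherence and restricted eigenvalue conditions.

We show that the matter is decided by the *joint leverage*

$$
\nu_T(m)=\max_{|A|\le m}\ \sup_{\theta\ne0}\ \frac{\sum_{i\in A}(z_{i,T}^\top\theta)^2}{\sum_{i=1}^n(z_{i,T}^\top\theta)^2}.
$$

Assuming $\nu_T(1)\log n\to0$, we make three contributions. First, given $T$, the oracle properties are attainable whenever

$$
\nu_T\big(\lceil s\log p\rceil^2\big)\to0, \tag{2}
$$

uniformly over all $X$, all $s$-sparse $\beta^\star$ and all $\theta^\star_T$. Second, if (2) fails and $p\ge n^{1+c}$, there is a mean design on which no estimator attains them. Third, when $T$ is identifiable it can be recovered, again for all $X$ and without bounds on the variances.

For Gaussian $Z$, condition (2) reads $s\log p=o(\sqrt n)$. For $t$ equal groups with separate variances, it reads $t(s\log p)^2=o(n)$.

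### 1.1 Notation

Put $k=\lceil s\log p\rceil$. For $U\subset[p]$, let $V_U$ be the column space of $Z_U$, let $P_U$ be the projection onto it, and let $Q_U=I-P_U$. The vector $v_A$ is $v$ with its entries outside $A$ set to zero. Define $\nu_U(m)$ as the maximum of $\|v_A\|^2$ over unit $v\in V_U$ and $|A|\le m$. The largest ordinary leverage is $h=\nu_T(1)\ge t/n$. For integers $j,m\ge1$,

$$
\nu_U(jm)\le j\nu_U(m),\qquad \nu_T(m)\ge\min(1,m/n),\qquad \|P_Ue\|^2\le\nu_U(\|e\|_0)\|e\|^2. \tag{3}
$$

Unmarked norms are Euclidean or operator norms, and $\mathbb B_2,\mathbb B_\infty$ are the unit balls of $\ell_2,\ell_\infty$. Scalar functions act on vectors coordinatewise, and $\circ$ is the coordinatewise product. We write

$$
\operatorname{lg}(r)=\log r^2-\mathbb E\log\chi_1^2,\qquad H(v)=\sum_i\min(v_i^2,1),
$$
$$
\operatorname{rd}(x)=\operatorname{sign}(x)\min(\lfloor n|x|\rfloor/n,\,1),\qquad \mathcal F_\lambda=\mathbb B_2\cap\lambda^{-1}\mathbb B_\infty.
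$$

In the proofs, $c$ and $C$ are positive absolute constants. "With high probability" means with probability tending to one. Limits hold along every sequence of admissible designs and parameters, and hence uniformly.

### 1.2 Related work

**Variance functions.** Regressing log squared residuals on covariates goes back at least to Harvey (1976). Penalized procedures were developed by Daye et al. (2012), Kolar and Sharpnack (2012) and Dalalyan et al. (2013). The closest result to ours is that of Sharpnack and Kolar (2014). Later work gives selection consistency or convergence rates for sparse variance models (Chiou et al., 2020; Na and Kolar, 2021; Zhou and Zou, 2023). Baby et al. (2023) and Compton and Schramm (2026) allow very unequal variances in other models, with the mean as the main target. We know of no earlier characterization of the designs that admit oracle variance estimation.

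**Constant variance.** Fan et al. (2012) and Sun and Zhang (2012) estimate a single noise level efficiently, under design conditions. The lower bound of Verzelen and Gassiat (2018) shows that $s\log p=O(\sqrt n)$ is needed for the parametric rate when $p\ge s^{2+c}$. Constant variance is the case $\nu_T(m)=m/n$ of (2). Our lower bound uses the same second moment method, with a random design resembling the superposition codes of Joseph and Barron (2012).

**Leverage and robustness.** Huber (1973) characterized normality of all least squares contrasts by $h\to0$. Mammen (1989) studied the bias of M-estimators in growing dimension. Our construction borrows several ideas:

- sample compression (Ashtiani et al., 2020);
- fitting by residual signs (Rousseeuw and Hubert, 1999);
- least trimmed squares (Rousseeuw, 1984);
- representations by vectors with uniformly small entries (Lyubarskii and Vershynin, 2010).

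The difference quotient (5) below is in the spirit of Huber's (1968) robust confidence limits.

## 2 Methodology

The usual order of estimation, mean first, is problematic when the variances are unbounded. An unweighted fit is accurate only on the scale of the noisier observations, so its errors can hide the smaller variances completely. We therefore begin with a list of candidates for the variances.

Suppose for now that $T$ is given. Assign the rows independently to folds $I_1,I_2,J$ with probabilities $\pi,\pi,1-2\pi$. Any step that is undefined returns zero.

**Stage 1: a list of variance vectors.** Run through all $S\subset[p]$ and $B\subset I_1$ with $|S|=|B|\le s$ and $X_{B,S}$ invertible, including the empty pair. Let $r$ be the residual on $I_1\setminus B$ of the fit that uses the columns $S$ to interpolate $y_B$.

Give the column space of $X_{I_1\setminus B,S}$ the norm $\max_i|v_i/r_i|$. Take an $n^{-6}$-net of its ball of radius $n^3$, with at most $(3n^9)^s$ points. For each net point $v$, regress $\operatorname{lg}(r+v)$ on $Z_{I_1\setminus B,T}$ by least squares. Add the predicted values at all $n$ rows to a list $\mathcal L$. Then $\log|\mathcal L|\le Ck$, whatever the value of $t$.

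**Stage 2: the mean.** Form the finite set

$$
\mathcal Q=\{\operatorname{rd}(e^{-\bar\gamma/2}\circ X\Delta):\ \bar\gamma\in\mathcal L,\ \|\Delta\|_0\le2s\},
$$

and let $\omega=\sqrt{2\log(n|\mathcal Q|)}$. Choose any $s$-sparse $\tilde\beta$ such that

$$
\sum_{i\in I_2}q_i\operatorname{sign}(x_i^\top\tilde\beta-y_i)\le\omega\|q_{I_2}\|\qquad\text{for all }q\in\mathcal Q. \tag{4}
$$

**Stage 3: the variance.** Restrict all vectors and subspaces to the rows $J$, and set $\ell_i=\operatorname{lg}(y_i-x_i^\top\tilde\beta)$. For $U\subset[p]$, let the *trimmed response* $\ell^U$ minimize $\|Q_U\bar\ell\|$ over the vectors $\bar\ell\le\ell$ that differ from $\ell$ in at most $K$ entries. Put

$$
\mathcal B(c_1,c_2)=V_T\cap(c_1\eta\,\mathbb B_\infty+c_2\tau\,\mathbb B_2),\qquad \mathcal D=P_T\ell^T+\mathcal B(2,3).
$$

For a unit vector $w\in V_T$, estimate $w^\top\gamma$ by

$$
\hat\psi(w)=\frac{F_w(\tau)-F_w(-\tau)}{2\tau}-c_w,\qquad
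F_w(\alpha)=\min_{v\in\mathcal D}\Big\{\sum_{i\in J}\rho(\ell_i-v_i)+(b+\alpha w)^\top v\Big\}. \tag{5}
$$

The centering terms $b$ and $c_w$ are defined in Section 6.3. They depend only on the design and the tuning parameters. That section also assembles the values $\hat\psi(w)$ into a vector $\hat\theta$ supported on $T$.

Formula (5) uses minimal values in place of minimizers because these are more stable. For a bounded loss, $K$ corrupted responses change the quotient by $O(K/\tau)$, whichever rows they occupy.

### 2.1 Properties of the loss

Let $\zeta$ be standard normal and $\xi=\operatorname{lg}(\zeta)$. For an accuracy parameter $\varepsilon\in(0,1)$, we require the following of $g=\rho'$.

- **(P1)** $g$ is smooth and compactly supported.
- **(P2)** $\mathbb Eg(\xi)=0$, $\mathbb Eg'(\xi)=1$ and $\mathbb E\min(g'(\xi),1)\ge1/2$.
- **(P3)** $\mathbb E\{g(\xi)-(\zeta^2-1)\}^2\le\varepsilon^2$.

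Such a function exists. Define $g_0$ by $g_0(\xi)=\zeta^2-1$, so that $g_0'(\xi)=\zeta^2$. Take $g(x)=\varphi(x/M)(g_0(x)-c_1)/c_2$, where $\varphi$ is a smooth cutoff and $c_1,c_2$ enforce the two equalities in (P2). As $M\to\infty$, $g(\xi)$ and $g'(\xi)$ tend to $g_0(\xi)$ and $g_0'(\xi)$ in $L^2$. Since $\mathbb E\min(\zeta^2,1)>0.51$, a large $M$ works.

Let $G\ge1$ bound the oscillation of $\rho$ and the functions $|g|,|g'|,|g''|$. Let it also bound the Lipschitz constants of $r\mapsto g(\operatorname{lg}r-x)$ and $r\mapsto g'(\operatorname{lg}r-x)$ for $|x|\le1$. By (P1), $G$ is finite.

### 2.2 Tuning parameters and support selection

With a large absolute constant $C_0$, set

$$
\pi=\max\{h\log n,\ \nu_T(k^2)\}^{1/4},\qquad K=\lceil C_0k/\pi\rceil,\qquad \eta=\frac{\varepsilon}{20G^2},\qquad \tau=\frac K\eta .
$$

We let $\varepsilon\to0$ slowly, at a rate determined by the design.

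When $T$ is unknown, we use the following *selector*. Put $\lambda_d=K+\log^2n+\sqrt{d\log p}$. For $U\subset[p]$ and nonempty $D\subset U^c$, choose a set $\mathcal W(U,D)\subset\mathcal F_{\lambda_{|D|}}\cap V_U^\perp$ of size at most $5^{|D|}$ such that

$$
\max_{f\in\mathcal W(U,D)}f^\top v\ \ge\ \tfrac12\max_{f\in\mathcal F_{\lambda_{|D|}}\cap V_U^\perp}f^\top v\qquad\text{for all }v\in V_{U\cup D}. \tag{6}
$$

This is possible because the restrictions of these functionals to $V_{U\cup D}$ form a symmetric convex body of dimension at most $|D|$. A $1/2$-net of that body in its own norm satisfies (6).

Accept $U$ if $f^\top\ell^U\le C_1\sqrt{|D|\log p}$ for all $D$ and all $f\in\mathcal W(U,D)$, where $C_1$ is a large absolute constant. The selector returns a smallest accepted set.

To obtain $\hat T$, run Stages 1 and 2 with $\pi=1/3$. In Stage 1, replace $T$ by the set that the selector returns for $\operatorname{lg}(r+v)$ on the rows $I_1\setminus B$. Then apply the selector to $\ell$ on $J$. The final estimate is obtained by running all three stages afresh with $\hat T$ in place of $T$.

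## 3 Theoretical Guarantees

**Definition.** An estimator $\hat\theta$ has the *oracle properties* for a sequence of nonzero contrasts $a\in\mathbb R^T$ if

$$
\frac{a^\top(\hat\theta_T-\theta^\star_T)}{\sqrt{2a^\top(Z_T^\top Z_T)^{-1}a}}\xrightarrow{d}N(0,1), \tag{O1}
$$
$$
\|Z(\hat\theta-\theta^\star)\|_\infty=O_P(\sqrt{h\log n}), \tag{O2}
$$
$$
\|Z(\hat\theta-\theta^\star)\|=O_P(\sqrt t). \tag{O3}
$$

These are scale-free forms of the three properties in Sharpnack and Kolar (2014). The factor 2 in (O1), which their display omits, appears because the oracle Fisher information is $Z_T^\top Z_T/2$. Our two conditions are:

- **(C1)** $h\log n\to0$.
- **(C2)** $\nu_T(k^2)\to0$.

Condition (C1) says only that the bound in (O2) tends to zero.

### 3.1 Variance estimation with $\beta^\star$ known and corrupted residuals

We first treat the problem to which the unknown-mean case will be reduced. Let $\Omega\subset J\subset[n]$ be nonrandom, with $\Omega$ unknown and $|\Omega|\le K$. Suppose that we observe

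$$
\ell_i=\gamma_i+\xi_i+e_i^0,\qquad \xi_i=\operatorname{lg}(\zeta_i),\qquad i\in J. \tag{7}
$$

The $\zeta_i$ are independent standard normal variables. The vector $e^0\ge0$ vanishes outside $\Omega$ and is otherwise arbitrary.

**Theorem 1.** *In model (7), assume (C1), $K\ge\log n$, $\nu_T(K^2)\to0$ and $\sup_{v\in V_T}\|v_{J^c}\|/\|v\|\to0$.*

*(a) For every sequence of contrasts, Stage 3 yields an estimator satisfying (O1)–(O3).*

*(b) If also $K\nu_T(K)\to0$, the minimizer in (5) with $\alpha=0$ yields a single estimator satisfying (O1)–(O3) for every sequence of contrasts.*

### 3.2 Variance estimation with $\beta^\star$ unknown

The next two theorems form the main result.

**Theorem 2.** *In model (1), let $T$ be given and assume (C1) and (C2). The following hold uniformly over all $X$, all $s$-sparse $\beta^\star$ and all $\theta_T^\star\in\mathbb R^T$.*

*(a) For every sequence of contrasts, the procedure of Section 2 satisfies (O1)–(O3).*

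*(b) If also $k\nu_T(k)\to0$, the estimator can be chosen independently of the contrast.*

**Theorem 3.** *Assume (C1) and $p\ge n^{1+c_0}$ for a fixed $c_0>0$, and suppose that (C2) fails. Let $\theta^0$ be any sequence supported on $T$. Along a subsequence, there are a design $X$ containing the columns of $Z_T$, a contrast $a$, and a vector $\theta^1$ supported on $T$ with $\|Z(\theta^1-\theta^0)\|\le1$, with the following property. No estimator, even one given $T$, satisfies (O1) uniformly over $\|\beta^\star\|_0\le s$ and $\theta^\star\in\{\theta^0,\theta^1\}$.*

**Remark.** Under (C1) and $p\ge n^{1+c_0}$, the oracle properties are therefore attainable for all contrasts and all mean designs if and only if (C2) holds. Because $X$ contains $Z_T$ in Theorem 3, the equivalence also holds in the single-design model. Taking $\theta^0$ near zero shows that the threshold is the same for nearly constant variances as for unrestricted ones.

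### 3.3 Recovery of the variance support

An estimator that is not told $T$ must distinguish it from competing supports. We use two further conditions, neither of which involves $X$ or $\beta^\star$.

- **(C3)** For some integers $m$ with $m/(k^2+t\log p+\log^4n)\to\infty$, we have $\nu_U(m)\le1/2$ whenever $U\supset T$ and $|U|\le2t$.
- **(C4)** $\|Q_U\gamma\|^2\ge C_2|T\setminus U|\log p$ whenever $|U|\le t$, where $C_2$ is a large absolute constant.

If the $2t$-sparse eigenvalues of $Z^\top Z/n$ are at least $\kappa_0$, then (C4) follows from $\min_{j\in T}|\theta_j^\star|\ge\sqrt{C_2\log p/(\kappa_0n)}$.

**Theorem 4.** *Under (C1), (C3) and (C4), $\mathbb P(\hat T=T)\to1$, uniformly over all $X$ and all $s$-sparse $\beta^\star$.*

The next statement follows at once from Theorems 2 and 4.

**Corollary.** *Under (C1)–(C4), the procedure that is told neither $T$ nor $t$ has $\hat\theta_{T^c}=0$ with high probability and satisfies the conclusions of Theorem 2.*

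## 4 Examples

**Example 1: bounded moments.** Condition (A2) of Sharpnack and Kolar (2014) bounds $n^{-1}\sum_i(z_{i,T}^\top\theta)^6$ above, and $n^{-1}\sum_i(z_{i,T}^\top\theta)^2$ below, over unit $\theta$. Hölder's inequality gives $\nu_T(m)=O((m/n)^{2/3})$. So (C1) holds, and by (3), (C2) is equivalent to $s\log p=o(\sqrt n)$. Theorem 2(a) needs none of their other design or variance assumptions. Since $t/n\le h$, their (A2) also forces $t=O(n^{1/3})$, a restriction that we do not need.

**Example 2: Gaussian rows.** Let the $z_i$ be independent centered Gaussian vectors whose common covariance has eigenvalues bounded below. Suppose $t\log p=o(n)$. The singular values of an $N\times d$ standard Gaussian matrix lie between $\sqrt N-\sqrt d-x$ and $\sqrt N+\sqrt d+x$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Union bounds give, with high probability, for all $m\le n$,

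$$
\nu_T(m)\le C\,\frac{t+m\log(en/m)}n,\qquad \max_{|U|\le2t}\nu_U(m)\le C\,\frac{t\log p+m\log(en/m)}n.
$$

The Corollary therefore applies when $s\log p=o(\sqrt n)$ and the nonzero $|\theta_j^\star|$ exceed a constant multiple of $\sqrt{\log p/n}$. Part (b) applies when $k(t+k\log n)=o(n)$. This contains the whole range $s,t\le n^{1/2-c}$, $\log p=n^{o(1)}$.

No upper bound on $\|\theta^\star\|$ is needed. By contrast, with identity covariance, $\log n$ unit coefficients already make $\max_i\sigma_i$ a power of $n$.

**Example 3: groups.** If $Z_T$ consists of the indicators of $t$ equal groups, then $\nu_T(m)=\min(1,mt/n)$. The condition becomes $t(s\log p)^2=o(n)$. In particular, the oracle properties can be unattainable when $s$ and $t$ are both of order $n^{0.4}$.

## 5 Discussion

Under (C1), the joint leverage of $(s\log p)^2$ rows determines whether an unknown sparse mean can obstruct oracle variance estimation. The range of the variances plays no part.

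Our results concern a new estimator and do not extend the guarantees for HIPPO itself. The estimator takes exponential time, and we do not know which mean designs admit a polynomial-time version. Outside part (b) of Theorem 2, it is built for a specified contrast. We have not shown that (C1) or (C3) is necessary. Finally, the reduction to outliers uses normality, and other error laws may have different thresholds.

## 6 Appendix

### 6.1 Technical Lemmata

**Lemma 1** (standard inequalities). *Let $\zeta$ be a standard Gaussian vector, let $\xi=\operatorname{lg}(\zeta)$, and let $x\ge1$.*

*(i) $\mathbb P\{|v^\top\xi|>C(\|v\|\sqrt x+\|v\|_\infty x)\}\le2e^{-x}$. The same holds for $v^\top g(\xi)$ with $G\|v\|_\infty$ in place of $\|v\|_\infty$.*

*(ii) $\operatorname{Var}f(\xi)\le C\,\mathbb E\|\nabla f(\xi)\|^2$ for Lipschitz $f$.*

*(iii) If $f$ is $A$-Lipschitz in $\zeta$ on an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1/2$, then $\mathbb P\{\mathcal E,\ |f-\mathbb E[f\mid\mathcal E]|>CA\sqrt x\}\le2e^{-x}$.*

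*(iv) Let $P$ be a projection with diagonal entries at most $h$. Let $W_i$ be independent and centered, with $|W_i|\le A$ and variance at most $\varsigma^2$. For $y>0$,*
$$\mathbb P\{\|P\operatorname{diag}(W)P\|>y\}\le2n\exp\{-y^2/(2h(\varsigma^2+Ay/3))\}.$$

Part (i) is Bernstein's inequality, and (iii) is Gaussian concentration applied to a Lipschitz extension of $f$ (Boucheron et al., 2013). Part (ii) is the tensorized Poincaré inequality, which applies because $\xi_i$ has a log-concave density (Bobkov, 1999). Part (iv) is the matrix Bernstein inequality (Tropp, 2012).

**Lemma 2.** *We have $\|\operatorname{rd}v\|^2\le H(v)\le\|\operatorname{rd}v\|^2+2$. If $\mathcal M\subset\mathbb R^n$ is a union of $N$ subspaces of dimension at most $d$, then $|\operatorname{rd}\mathcal M|\le N(4n^2+1)^d$. If $I$ contains each row independently with probability $\pi$, then with probability at least $1-1/n$,*
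$$H(v)\le C\pi^{-1}\{H(v_I)+d\log n+\log N\}\qquad\text{for all }v\in\mathcal M.$$

*Proof.* The first claim is immediate. The vector $\operatorname{rd}v$ is determined by the signs of the $2n^2$ affine functions $v_i\pm j/n$. In $d$ dimensions, $M$ affine functions have at most $\sum_{j\le d}2^j\binom Mj\le(2M+1)^d$ sign patterns. This proves the count.

For fixed $q\in\operatorname{rd}\mathcal M$, Chernoff's bound gives $\mathbb P\{\|q_I\|^2<\pi\|q\|^2/2\}\le e^{-\pi\|q\|^2/8}$. Take a union bound over those $q$ with $\pi\|q\|^2\ge8\log(n|\operatorname{rd}\mathcal M|)$. The other $q$ satisfy the claim trivially. ∎

**Lemma 3.** *Let $N_\lambda(v)=\max_{f\in\mathcal F_\lambda}f^\top v$ and $m=\lceil\lambda^2\rceil$. Then $N_\lambda(v)\ge\min_{|A|\le m}\|v_{A^c}\|$. If $\nu_U(m)\le3/4$, every $w\in V_U$ equals $P_U\tilde w$ for some $\tilde w\in2\|w\|\mathcal F_\lambda$.*

*Proof.* We may assume $\|v\|_0>m$. Clip $v$ at its $m$th largest absolute value to obtain $\bar v$. Then $\bar v/\|\bar v\|\in\mathcal F_\lambda$ and $\bar v^\top v/\|\bar v\|\ge\|\bar v\|$, which proves the first claim. Under the hypothesis of the second, the support function of $P_U\mathcal F_\lambda$ on $V_U$ is at least $\|\cdot\|/2$. This set therefore contains the ball of radius $1/2$ in $V_U$. ∎

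**Lemma 4.** *Consider (7) with all subspaces restricted to $J$, and suppose that the restricted $V_T$ satisfies (C1). Let $L=\log\log n+4$ and $e^U=\ell^U-\gamma-\xi$. Then $\|e^U\|_0\le2K$. With high probability, $\|P_T\xi\|_\infty\le C\sqrt{h\log n}$ and, for every $U$,*
$$(1-\nu_U(2K))\|e^U\|\le4L\sqrt K+2\|Q_U\gamma\|+2\|(P_T-P_U)\xi\|. \tag{8}$$

*Proof.* The bound on $P_T\xi$ follows from Lemma 1(i). With high probability $\max_i\zeta_i^2\le4\log n$, and hence $\max_i(Q_T\xi)_i\le L$. Since $\Omega$ is nonrandom and $L\to\infty$, Markov's inequality gives $\|(Q_T\xi)_\Omega\|\le L\sqrt K$ with high probability.

Write $e=e^U$. Outside $\Omega$, this vector is nonpositive and has at most $K$ nonzero entries. Therefore $-e^\top Q_T\xi\le2L\sqrt K\|e\|$. The vector $\gamma+\xi$ is feasible in the definition of $\ell^U$, so

$$
\|Q_Ue\|^2\le-2e^\top Q_U(\gamma+\xi)=-2e^\top\{Q_T\xi+Q_U\gamma+(P_T-P_U)\xi\}.
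$$

By (3), the left side is at least $(1-\nu_U(2K))\|e\|^2$. ∎

### 6.2 Outline of the proofs

For Theorem 1, we choose $b$ so that the uncorrupted objective has a stationary point uniformly close to $\gamma$. Small joint leverage makes the objective nearly quadratic out to distance $\tau$, which is much larger than $K$. The Poincaré inequality then gives a linear expansion of (5).

For Theorem 2, we show that Stages 1 and 2 produce data of the form (7). Theorem 3 goes in the opposite direction and uses a sparse mean to imitate a change of variance. Theorem 4 applies the selector twice, first inside Stage 1 and then on $J$.

### 6.3 Proof of Theorem 1

We work on the rows $J$ and write $V,P,\nu$ for the restricted versions of $V_T,P_T,\nu_T$. For large $n$, restriction at most doubles each joint leverage. For each $i\in[n]$ there is $w^{(i)}\in V$ with $\|w^{(i)}\|^2\le2h$ such that $z_{i,T}^\top\theta=w^{(i)\top}Z_{J,T}\theta$ for all $\theta$. Similarly, $a^\top\theta=\varsigma\,w^\top Z_{J,T}\theta$ for a unit vector $w\in V$, where

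$$
\varsigma^2=a^\top(Z_{J,T}^\top Z_{J,T})^{-1}a=(1+o(1))\,a^\top(Z_T^\top Z_T)^{-1}a.
$$

We construct $\hat v\in V$ and define $\hat\theta_T$ by $Z_{J,T}\hat\theta_T=\hat v$.

Fix $\varepsilon$ at first. Each later requirement that $n$ be large holds once $\max\{h\log n,\nu_T(K^2)\}$ is below a threshold depending only on $\varepsilon$. For part (b), include $K\nu_T(K)$ in this maximum. We may therefore let $\varepsilon\to0$ as a fixed function of the maximum.

#### 6.3.1 Centering

Let $\mathcal E$ be the event that $\|P\operatorname{diag}(\phi(\xi)-\mathbb E\phi(\xi))P\|\le\eta$ for both $\phi=g'$ and $\phi=\min(g',1)$. By Lemma 1(iv) and (C1), $\mathbb P(\mathcal E^c)\le n^{-3}$ for large $n$.

**Lemma 5.** *There are a nonrandom $b\in V$ and a function $u=u(\xi)\in V$, defined on $\mathcal E$, such that $\mathbb E[u\mid\mathcal E]=0$ and $u$ is $4G$-Lipschitz in $\zeta$. The event $\mathcal E_1=\mathcal E\cap\{\|u\|_\infty\le\eta\}$ has probability at least $1-n^{-2}$ for large $n$, and $Pg(\xi-u)=b$ on $\mathcal E_1$.*

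*Proof.* Let $[u]$ be $u$ clipped to $[-\eta,\eta]$, and define $\Gamma_\xi(u)=P\{u-[u]-g(\xi-[u])\}$ on $V$. The $i$th coordinate inside the braces is $G$-Lipschitz in $u_i$, with slope at least $\min(g'(\xi_i),1)-G\eta$. On $\mathcal E$, (P2) gives

$$
\langle\Gamma_\xi(u)-\Gamma_\xi(\bar u),\,u-\bar u\rangle\ge(\tfrac12-\eta-G\eta)\|u-\bar u\|^2\ge\tfrac14\|u-\bar u\|^2. \tag{9}
$$

Consider the Hilbert space of centered, square-integrable, $V$-valued functions of $\xi$ under $\mathbb P(\cdot\mid\mathcal E)$. By (9), the map

$$
u\mapsto u-(4G^2)^{-1}\{\Gamma_\xi(u)-\mathbb E[\Gamma_\xi(u)\mid\mathcal E]\}
$$

is a contraction of this space. Its fixed point satisfies $\Gamma_\xi(u)=-b$ almost surely, for a constant $b$. By (9), this equation has a unique solution for every $\xi\in\mathcal E$, and we use that version of $u$.

For two points $\zeta,\bar\zeta$ of $\mathcal E$, (9) gives

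$$
\|u-\bar u\|\le4\|g(\xi-[\bar u])-g(\bar\xi-[\bar u])\|\le4G\|\zeta-\bar\zeta\|.
$$

Each coordinate of $u$ is thus $4G\sqrt{2h}$-Lipschitz. Lemma 1(iii), (C1) and a union bound give the probability of $\mathcal E_1$. On $\mathcal E_1$ we have $[u]=u$. ∎

#### 6.3.2 Removing the corruptions

Let $\Lambda(x)=\sum_i\rho(\xi_i-x_i)+b^\top x$ for $x\in V$. A point of $\mathcal B(3,4)$ has at most $m_0=\lceil16\tau^2/\eta^2\rceil$ entries above $4\eta$ in absolute value. By (3), $\nu(m_0)\to0$. On $\mathcal E$, for large $n$,

$$
\|\nabla^2\Lambda(x)-I_V\|\le\eta+4G\eta+2G\nu(m_0)\le\kappa:=6G\eta\le0.3\qquad\text{for }x\in\mathcal B(3,4). \tag{10}
$$

On $\mathcal E_1$ we have $\nabla\Lambda(u)=0$. Fix a unit vector $w\in V$, and let $x^\pm$ minimize $\Lambda(x)\pm\tau w^\top x$ over $\|x-u\|\le3\tau$. Strong convexity gives $\|x^\pm-u\|\le2\tau$, so $x^\pm$ is stationary. Integrating (10) from $u$ to $x^\pm$ gives

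$$
\|x^\pm-u\pm\tau w\|\le2\kappa\tau. \tag{11}
$$

Since $x^\pm\in\mathcal B(1,2)$, it is also the minimizer over every set between $\mathcal B(1,2)$ and $\mathcal B(3,4)$.

For all $\xi\in\mathbb R^J$, define

$$
\phi_\pm(\xi)=\min_{x\in\mathcal B(1,2)}\{\Lambda(x)\pm\tau w^\top x\},\qquad \Psi=\frac{\phi_+-\phi_-}{2\tau},\qquad c_w=\mathbb E\Psi.
$$

Neither $b$ nor $c_w$ involves an unknown parameter.

Let $\mathcal G$ be the intersection of $\mathcal E_1$ with the event of Lemma 4. It does not depend on $w$. On $\mathcal G$, for large $n$, we have $\|P\xi\|_\infty\le\eta$ and $\|e^T\|\le5L\sqrt K\le\tau$, because $K\ge\log n$. Hence $P\ell^T-\gamma\in\mathcal B(1,1)$, and

$$
\mathcal B(1,2)\subset\mathcal D-\gamma\subset\mathcal B(3,4).
$$

Replacing $\ell$ by $\gamma+\xi$ in the objective of (5), with $\mathcal D$ held fixed, changes that objective by at most $KG$ at every point. Consequently, on $\mathcal G$,

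$$
|\hat\psi(w)-w^\top\gamma-(\Psi-\mathbb E\Psi)|\le KG/\tau\le\varepsilon. \tag{12}
$$

#### 6.3.3 Oracle property (O1)

Each $\phi_\pm$ is a minimum of smooth $G\sqrt n$-Lipschitz functions of $\xi$. At almost every point of $\mathcal E_1$, its gradient is therefore $g(\xi-x^\pm)$. It follows that

$$
\nabla\Psi=\bar D\,\frac{x^--x^+}{2\tau},
$$

where $\bar D$ is diagonal and $\bar D_{ii}$ is the average of $g'(\xi_i-x_i)$ along the segment from $x^+$ to $x^-$.

By (11), the last fraction is within $2\kappa$ of $w$. Outside a set of at most $m_0$ rows, both $|x_i^\pm|$ are at most $2\eta$, and there $|\bar D_{ii}-g'(\xi_i)|\le2G\eta$. Thus $R=\Psi-w^\top g(\xi)$ satisfies

$$
\|\nabla R\|\le2G\kappa+2G\eta+2G\sqrt{\nu(m_0)}\le\varepsilon
$$

almost everywhere on $\mathcal E_1$, for large $n$. Elsewhere, $\|\nabla R\|\le2G\sqrt n$. Lemma 1(ii) gives $\operatorname{Var}R\le C(\varepsilon^2+G^2/n)$. Combining this with (12) and (P3), for large $n$,

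$$
\sup_{w\in V,\ \|w\|=1}\mathbb E\Big[\big\{\hat\psi(w)-w^\top\gamma-w^\top(\zeta^2-1)\big\}^2\,1_{\mathcal G}\Big]\le C\varepsilon^2. \tag{13}
$$

Since $\|w\|_\infty^2\le2h\to0$, the Lindeberg theorem gives $\hat\psi(w)-w^\top\gamma\to N(0,2)$ in law as $\varepsilon\to0$. This proves (O1) for any $\hat v$ with $w^\top\hat v=\hat\psi(w)$.

#### 6.3.4 Oracle properties (O2) and (O3)

For an orthonormal basis $w_1,\dots,w_t$ of $V$, put $\check v=\sum_j\hat\psi(w_j)w_j$. By (13), $\|\check v-\gamma\|=O_P(\sqrt t)$.

Apply Lemma 3 with $\lambda=K$ to each $w^{(i)}$, obtaining $\tilde w^{(i)}$. Lemma 1(i) and the bound $\|e^T\|_1\le8LK$ give, with high probability,

$$
\max_{i\in[n]}|\tilde w^{(i)\top}\ell^T-\gamma_i|\le C\sqrt h\,\big(\sqrt{\log n}+K^{-1}\log n+L\big)\le C_3\sqrt{h\log n}.
$$

Let $w$ correspond to the given contrast. Define $\hat v$ as the projection of $\check v$ onto the convex set

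$$
\Big\{v\in V:\ w^\top v=\hat\psi(w),\quad \max_i|w^{(i)\top}v-\tilde w^{(i)\top}\ell^T|\le(C_3+2)\sqrt{h\log n}\Big\}.
$$

With high probability $|\hat\psi(w)-w^\top\gamma|\le\sqrt{\log n}$, so this set contains $v^\circ=\gamma+(\hat\psi(w)-w^\top\gamma)w$. The constraints then give (O1) and (O2). The inequality $\|\hat v-v^\circ\|\le\|\check v-v^\circ\|$ gives (O3). This proves (a).

#### 6.3.5 One estimator for all contrasts

Let $\hat v$ be the minimizer in (5) for $\alpha=0$, and work on $\mathcal G$. Corruption changes the Hessian by at most $2G\nu(K)$, so the objective is $\frac12$-strongly convex on $\mathcal D$. By (3), its gradient at $\gamma+u$ has norm at most $2G\sqrt{K\nu(K)}$. Hence $\|\hat v-\gamma-u\|\le\varepsilon$ for large $n$.

On $\mathcal E_1$ we have $u-Pg(\xi)=P\{u+g(\xi-u)-g(\xi)\}-b$. Compare two points $\zeta,\bar\zeta$ of $\mathcal E_1$. By (10), changing $u$ moves the right side by at most $\kappa\|u-\bar u\|$. Changing $\xi$ then moves it by at most $G\eta\|\zeta-\bar\zeta\|$. So $u-Pg(\xi)$ is $2\varepsilon$-Lipschitz in $\zeta$ on $\mathcal E_1$.

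Because $\mathbb E[u\mid\mathcal E]=0$ and $\mathbb Eg(\xi)=0$, Cauchy–Schwarz gives $|\mathbb E[w^\top(u-g(\xi))\mid\mathcal E_1]|\le CG/n$ for unit $w\in V$. By Lemma 1(iii),

$$
\mathbb P\big\{\mathcal G,\ |w^\top(\hat v-\gamma)-w^\top g(\xi)|>C\varepsilon\sqrt x\big\}\le2e^{-x}\qquad(x\ge1).
$$

With (P3), this gives (O1). Summing second moments over an orthonormal basis gives (O3). For (O2), apply the bound to each normalized $w^{(i)}$ with $x=2\log n$. Then use Lemma 1(i), noting that $Gh\log n\le\sqrt{h\log n}$ for large $n$. ∎

### 6.4 Proof of Theorem 2

By (3), either (C2) or (C3) implies $s\le\sqrt n$ for large $n$. The next three lemmas use no other design condition.

**Lemma 6.** *There is a pair $(S,B)$, nonrandom given $I_1$, such that with high probability one of its net points $v$ satisfies*
$$\|\operatorname{lg}(r+v)-\gamma-\operatorname{lg}(\epsilon)\|\le1/n\qquad\text{on the rows }I_1\setminus B.$$

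*Proof.* Choose $S\subset\operatorname{supp}\beta^\star$ whose columns form a basis, on $I_1$, for the span of the support columns. Choose $B$ to maximize $|\det(x_{j,S}/\sigma_j)_{j\in B}|$. By Cramer's rule, $x_{i,S}/\sigma_i=\sum_{j\in B}c_{ij}x_{j,S}/\sigma_j$ with $|c_{ij}|\le1$. Hence

$$
r_i/\sigma_i=\epsilon_i-\sum_{j\in B}c_{ij}\epsilon_j\qquad(i\in I_1\setminus B).
$$

This variable is normal with variance at least one. With high probability, for all $i$, we thus have $n^{-2}\le|\epsilon_i|\le\sqrt n$ and $n^{-2}\le|r_i|/\sigma_i\le n^2$.

The vector $v^\star=\sigma\circ\epsilon-r$ lies in the column space, and $|v_i^\star|\le n\sigma_i\le n^3|r_i|$. Its nearest net point satisfies

$$
|r_i+v_i-\sigma_i\epsilon_i|\le n^{-6}|r_i|\le n^{-2}\sigma_i|\epsilon_i|.
$$

Taking logarithms gives an error of at most $3n^{-2}$ in each entry. ∎

**Lemma 7.** *Suppose that with high probability some $\bar\gamma\in\mathcal L$ has $\|\bar\gamma-\gamma\|_\infty\le1$. Put $\delta_i=x_i^\top(\tilde\beta-\beta^\star)/\sigma_i$. Then $H(\delta)\le Ck/\pi$ with high probability.*

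*Proof.* Condition on the folds and on the responses in $I_1$. The set $\mathcal Q$ is then fixed, and $\omega^2\le Ck$ by Lemma 2. For $|q_i|\le1$,

$$
\mathbb E\,q_i\operatorname{sign}(q_i/2-\epsilon_i)=|q_i|\{2\Phi(|q_i|/2)-1\}\ge q_i^2/3.
$$

By Hoeffding's inequality, with probability at least $1-2/n$, the vector $\beta^\star$ satisfies (4) and

$$
\sum_{i\in I_2}q_i\operatorname{sign}(q_i/2-\epsilon_i)\ge\|q_{I_2}\|^2/3-\omega\|q_{I_2}\|\qquad\text{for all }q\in\mathcal Q. \tag{14}
$$

Take $v=e^{-\bar\gamma/2}\circ X(\tilde\beta-\beta^\star)$ and $q=\operatorname{rd}v$. The entries $v_i$ and $\delta_i$ have the same sign and agree within a factor of 2. By monotonicity,

$$
q_i\operatorname{sign}(x_i^\top\tilde\beta-y_i)=q_i\operatorname{sign}(\delta_i-\epsilon_i)\ge q_i\operatorname{sign}(q_i/2-\epsilon_i).
$$

Comparing (4) with (14) gives $\|q_{I_2}\|\le6\omega$. Hence $H(\delta_{I_2})\le4H(v_{I_2})\le Ck$. Finally, apply Lemma 2 to the nonrandom family $\{\sigma^{-1}\circ X\Delta:\|\Delta\|_0\le2s\}$. ∎

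**Lemma 8.** *Condition on the folds and the responses outside $J$, and suppose that $H(\delta)\le K/2$. Apart from a component of weight at most $e^{-cK}$, the law of $\ell$ is a mixture of laws of the form (7).*

*Proof.* The variables $(\epsilon_i-\delta_i)^2$, $i\in J$, are independent and noncentral chi-squared. They therefore have the joint law of $\zeta_i^2+\chi^2_{2N_i}$. Here the $N_i$ are independent Poisson variables with means $\delta_i^2/2$, independent of $\zeta$, and $\chi_0^2=0$.

Given $(N_i)$, this is (7) with $\Omega=\{i:N_i>0\}$. The size of $\Omega$ is a sum of independent indicators with mean at most $H(\delta)$. Chernoff's bound finishes the proof. ∎

We now prove the theorem. Since $h\log n\le\pi^4$, Lemma 1(iv) shows that with high probability

$$
\tfrac34\pi\|v\|^2\le\|v_{I_j}\|^2\le\tfrac54\pi\|v\|^2\qquad(v\in V_T,\ j=1,2).
$$

In particular, $J$ satisfies the hypothesis of Theorem 1.

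Since $\nu_T(s)\le\pi^4$, we also have $\|v_{I_1\setminus B}\|^2\ge\pi\|v\|^2/2$. The least squares prediction matrix from $I_1\setminus B$ to $[n]$ thus has squared row norms and absolute entries at most $2h/\pi$. By Lemmas 6 and 1(i), with high probability some member of $\mathcal L$ is within $C\sqrt{h\log n/\pi}=o(1)$ of $\gamma$ in maximum norm.

Lemma 7 now gives $H(\delta)\le K/2$ if $C_0$ is large, so Lemma 8 applies. By (3), $\nu_T(K^2)\le C\pi^{-2}\nu_T(k^2)\to0$. Applying Theorem 1 conditionally proves (a).

For (b), include $k\nu_T(k)$ in the maximum that defines $\pi$. Then $K\nu_T(K)\le C\pi^{-2}k\nu_T(k)\to0$, and Theorem 1(b) applies. ∎

### 6.5 Proof of Theorem 3

Along a subsequence, there are unit vectors $w\in V_T$ and sets $A$ with $|A|\le k^2$ and $\|w_A\|^2\to r_0>0$. After changing the sign of $w$, shrinking $A$ and passing to a further subsequence, we may assume that $w$ is positive on $A$. Put

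$$
a=Z_T^\top w,\qquad \alpha=\frac{c_0}{4(1+c_0)},\qquad f=\alpha w_A,\qquad \gamma^0=Z\theta^0,\qquad Z\theta^1=\gamma^0+\alpha w.
$$

Then $a^\top(Z_T^\top Z_T)^{-1}a=1$. Write $\mathbb Q_x=N(0,\operatorname{diag}(e^{\gamma^0+x}))$.

*A sparse mean can imitate $\mathbb Q_f$.* Let $s_1=\min(s,\lceil\sqrt n\rceil)$ and $M=\lfloor(p-t)/s_1\rfloor$. By Cauchy–Schwarz,

$$
\|f\|_1\le\alpha\min(k,\sqrt n)\le2\alpha s_1\log p.
$$

Let $X$ consist of $Z_T$, of $s_1$ blocks of $M$ random columns, and of zero columns as needed. The random entries are independent, with law $N(0,e^{\gamma_i^0}(e^{f_i}-1)/s_1)$ in row $i$. Draw $\beta$ by giving coefficient one to a uniformly chosen column of each block. Let $\mathbb M_X$ be the resulting mixture of the laws $\mathbb P_\beta$ of $y$ under $\theta^0$.

Suppose that $\beta$ and $\bar\beta$ share $j$ columns. Let $\varphi_v$ denote the $N(0,v)$ density. For $\mu\sim N(0,v)$ and $v<v_1$, a Gaussian integration gives

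$$
\mathbb E\int\frac{\varphi_{v_1-v}(y-\mu)^2}{\varphi_{v_1}(y)}\,dy=\frac{v_1}{v_1-v}.
$$

Integrate out the unshared columns and apply this identity in each row. We obtain

$$
\mathbb E_X\int\frac{d\mathbb P_\beta\,d\mathbb P_{\bar\beta}}{d\mathbb Q_f}=\prod_i\Big\{1-\frac j{s_1}(1-e^{-f_i})\Big\}^{-1}\le e^{j\|f\|_1/s_1}\le p^{2\alpha j}.
$$

The first inequality is convexity of the exponential. For independent draws, $j$ is binomial with parameters $s_1$ and $1/M$. Therefore

$$
1+\mathbb E_X\chi^2(\mathbb M_X,\mathbb Q_f)\le(1+p^{2\alpha}/M)^{s_1}\le\exp(Cnp^{2\alpha-1})\to1.
$$

Fix deterministic designs $X$ for which $\operatorname{TV}(\mathbb M_X,\mathbb Q_f)\to0$.

*An oracle estimator would give too good a test.* Suppose that (O1) holds uniformly, and let $W=a^\top(\hat\theta_T-\theta_T^0)$. Then $W\to N(0,2)$ in law under $\mathbb M_X$, and hence under $\mathbb Q_f$. The parameters $\beta^\star=0$, $\theta^\star=\theta^1$ give the law $\mathbb Q_{\alpha w}$, under which $W\to N(\alpha,2)$. The event $\{W>\alpha/2\}$ shows that

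$$
\liminf\operatorname{TV}(\mathbb Q_f,\mathbb Q_{\alpha w})\ge2\Phi(\alpha/\sqrt8)-1. \tag{15}
$$

Now put $x=\alpha w_{A^c}$. By (C1), $\|x\|_\infty\to0$. Under $\mathbb Q_f$, the log likelihood ratio is distributed as $\frac12\sum_i\{\zeta_i^2(1-e^{-x_i})-x_i\}$. It converges in law to $N(-v/2,v)$ with $v=\alpha^2(1-r_0)/2$. The total variation distance therefore tends to $2\Phi(\alpha\sqrt{1-r_0}/\sqrt8)-1$, which contradicts (15). ∎

### 6.6 Proof of Theorem 4

Here $\pi=1/3$ and $K=\lceil3C_0k\rceil$.

*The folds inherit (C3).* Let $U\supset T$ with $|U|\le2t$, and let $0\ne v\in V_U$. By (C3), we can scale $v$ so that its $m$th largest absolute entry is one, and then $H(v)\ge\max(m,\|v\|^2/2)$.

For $I\in\{I_1,J\}$, Lemma 2 gives $H(v_I)\ge cH(v)-Ct\log p$ for all such $v$, with high probability. Deleting a set $A$ of rows lowers $H$ by at most $|A|$. For an absolute constant $c_1>0$, it follows that

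$$
\|v_{I\setminus A}\|^2\ge c_1\|v\|^2\qquad\text{whenever }|A|\le c_1m. \tag{16}
$$

Note that $s+2K+\lceil\lambda_t^2\rceil=o(m)$.

*The selector succeeds in model (7).* Take the rows to be $J$, or $I_1\setminus B$ with $|B|\le s$. By (16), the restricted $V_T$ has leverages at most $h/c_1$. Also, the restricted joint leverages satisfy $1-\nu_U(2K)\ge c_1$ for $|U|\le t$.

Call $U$ a *rival* if $U\ne T$ and $|U|\le t$, and put $d=|T\setminus U|\ge1$. There are at most $p^{3d}$ rivals for each $d$. With high probability, the following bounds hold for all $D$ and all rivals:

$$
\begin{aligned}
|f^\top\xi|&\le C\sqrt{|D|\log p}&&\text{for }f\in\mathcal W(T,D),\\
|f^\top\xi|&\le C\sqrt{d\log p}&&\text{for }f\in\mathcal W(U,T\setminus U),\\
\|(P_T-P_U)\xi\|&\le C\sqrt{d\log p}\,\log n.
\end{aligned} \tag{17}
$$

The first two follow from Lemma 1(i), the inequality $\lambda_d\ge\sqrt{d\log p}$ and union bounds. For the third, truncate $\xi$ at $C\log n$. With high probability this changes nothing, and it shifts each mean by at most $1/n$. The symmetric matrix $P_T-P_U$ has norm at most one and rank at most $2d$. Apply Hoeffding's inequality on a $1/2$-net of the unit sphere of its range, and take a union bound.

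For $f\in\mathcal W(T,D)$ we have $f^\top\gamma=0$, and (8) gives $|f^\top e^T|\le CL=o(\sqrt{\log p})$. By (17), $T$ is accepted if $C_1$ is large.

Let $U$ be a rival, and let $\Delta_U$ be the distance from $\gamma$ to $V_U$ computed on all $n$ rows. By (6), norm duality, Lemma 3 and (16), some $f\in\mathcal W(U,T\setminus U)$ satisfies

$$
f^\top\gamma\ge\tfrac12\min_{v\in V_U}N_{\lambda_d}(\gamma-v)\ge c\Delta_U.
$$

By (8), (17) and the inequality $\sqrt K\log n\le\lambda_d$,

$$
|f^\top e^U|\le\sqrt{2K}\,\|e^U\|/\lambda_d\le C\big(L+\Delta_U/\sqrt K+\sqrt{d\log p}\big).
$$

For large $n$, therefore, $f^\top\ell^U\ge c\Delta_U/2-C\sqrt{d\log p}$. If $C_2$ is large, (C4) implies that $U$ is rejected. The selector thus returns $T$ with high probability.

*Conclusion.* This argument uses $\xi$ only through (17) and the noise bounds in the proof of Lemma 4. Up to constants, these are unaffected by adding a vector of norm at most $1/n$. With high probability, the selector therefore returns $T$ for the candidate of Lemma 6.

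By (16) and Lemma 1(i), the corresponding member of $\mathcal L$ is within $C\sqrt{h\log n}=o(1)$ of $\gamma$ in maximum norm. Lemmas 7 and 8 then reduce the data on $J$ to model (7), where the selector again returns $T$ with high probability. ∎
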